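# A Characterization of the Limits of Rate Regions for Function Computation through a Bidirectional Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes with correlated sources compute a function by sending one message each to a relay, at rates $R_A$ and $R_B$, and receiving one broadcast at rate $R_C$. We determine which sets can be approximated by rate regions of this network as the function and the finite source vary. A nonempty, closed, upward closed set of rate triples can be approximated on every bounded window if and only if it is convex and contains $(a,b,\max\{a,b\})$, where $a$ and $b$ are its least values of $R_A$ and $R_B$. The answer is the same for zero error, with restricted or unrestricted inputs, and for vanishing error. Boolean functions of arbitrarily small entropy suffice. For vanishing error we also characterize the uniform limits. Our sources have growing alphabets and do not have full support. Finally, for unrestricted inputs, we find exactly which supports force the relay to learn the function.

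## I. Introduction

A relay that knows more about the data of its users may be able to serve them with a shorter message. One therefore expects a trade-off between the rates into a relay and the rate out of it. We ask what shapes this trade-off can have.

The network is that of Ravi and Dey [1]. Nodes A and B hold i.i.d. copies of $X$ and $Y$, and both need $Z=f(X,Y)$. Each sends one message to a relay C, which answers with one broadcast. The relay itself need not compute anything.

Zero-error coding with side information goes back to Witsenhausen [3]. Alon and Orlitsky [4] showed that graph entropy gives its rate for unrestricted inputs. Orlitsky and Roche [5] solved the one-link computation problem with vanishing error. Shayevitz [6] bounded the region for a relay that serves a separate receiver. Wyner, Wolf and Willems [7] treated the exchange of two sources through a bidirectional relay.

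For general $f$, the inner bound of [1] is the convex hull of two orthants, and the outer bound stated there is one orthant. The extended version [2] improves the inner bound, in particular by letting the relay broadcast the XOR of its two messages. It also gives a cutset bound for vanishing error, which is again an orthant. Its Remark 1 suspects that this bound is loose, but no example is given.

We show that time sharing and XOR forwarding are the only constraints on the shape of a rate region that survive passage to limits on bounded windows. Every set obeying them is a limit of regions of Boolean functions. In particular, the broadcast rate can exceed the cutset bound by any factor, even when both uplinks exceed it by any prescribed factor. We also characterize the uniform limits for vanishing error, and sharpen the full-support condition of [1, Theorem 2] to a necessary and sufficient one.

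Our construction hides the function value in tables whose addresses depend on both inputs. This device comes from the lookup functions of [8], which build on the cheat sheets of Aaronson, Ben-David and Kothari. Related ideas are the separation of simultaneous from one-way communication in [9] and the choice among several problems in [10]. Our main step is a converse that controls all three rates together, at every block length.

Section II fixes the notation and Section III states the results. Section IV contains the proofs and examples, and Section V lists what remains open.

## II. Problem formulation and some definitions

### A. Problem formulation

An *instance* consists of a distribution $p_{XY}$ on a finite set $\mathcal X\times\mathcal Y$, with support $S_{XY}$, and a function $f$. A length-$n$ scheme has messages
$$M_A=\phi_A(X^n),\qquad M_B=\phi_B(Y^n),\qquad M_C=\phi_C(M_A,M_B).$$
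Node A estimates $Z^n$ from $(X^n,M_C)$, and node B from $(Y^n,M_C)$. We use three criteria from [1], [2].

- *Zero error, unrestricted inputs.* For all $(x^n,y^n)$, both estimates are correct at each position with $(x_i,y_i)\in S_{XY}$. This is the model of [1].
- *Zero error, restricted inputs.* Both estimates are correct with probability one.
- *Vanishing error.* The block error probability tends to zero as $n\to\infty$.

The first two use prefix-free messages and expected length per symbol. The third uses fixed lengths. The closures of the sets of sufficient rate triples $R=(R_A,R_B,R_C)$ are denoted by $\mathcal R$, $\mathcal R_0$ and $\mathcal R_\epsilon$, respectively. They are convex, and by [2],
$$\mathcal R\subseteq\mathcal R_0\subseteq\mathcal R_\epsilon .\tag{1}$$

### B. Graph theoretic and geometric definitions

In the confusability graph $G^f_{X|Y}$, symbols $x,x'$ are adjacent if some $y$ has $(x,y),(x',y)\in S_{XY}$ and $f(x,y)\ne f(x',y)$. The graph $G^f_{Y|X}$ is defined symmetrically. By [4] and [1], the least uplink rates are graph entropies:
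$$\min_{\mathcal R}R_A=H_{G^f_{X|Y}}(X),\qquad \min_{\mathcal R}R_B=H_{G^f_{Y|X}}(Y).\tag{2}$$
We do not use the lower bound on $R_C$ in [1, Theorem 1(iii)], which fails in general. For the XOR of two i.i.d. biased bits it equals $H(X\oplus Y)$, whereas $H(X)$ suffices.

Logarithms are binary, $h$ is the binary entropy, and $\mathbf 1=(1,1,1)$. Vectors are compared coordinatewise. An *up-set* is a nonempty closed set $\mathcal K\subseteq\mathbb R_+^3$ with $\mathcal K+\mathbb R_+^3=\mathcal K$. Its *corner* $(a,b,c)$ lists the infima of its three coordinates.

**Definition 1.** Two up-sets are *$(\delta,N)$-close* if, whenever $R\in[0,N]^3$ lies in one of them, $R+\delta\mathbf 1$ lies in the other. An up-set is a *limit* of a family if, for all $\delta>0$ and $N<\infty$, it is $(\delta,N)$-close to some member. It is a *uniform limit* if this also holds for $N=\infty$.

Thus uniform limits are limits in the Hausdorff distance.

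## III. Summary of Results

### A. Characterization of the limits of rate regions

Let $\mathcal K$ be an up-set with corner $(a,b,c)$. The *forwarding condition* is
$$(a,b,\max\{a,b\})\in\mathcal K.\tag{F}$$

**Theorem 1.** The following are equivalent.

(i) Under at least one of the three criteria, $\mathcal K$ is a limit of rate regions.

(ii) $\mathcal K$ is convex and satisfies (F).

(iii) For all $\delta>0$ and $N<\infty$, there is an instance with Boolean $f$ and $H(Z)\le\delta$ whose regions $\mathcal R,\mathcal R_0,\mathcal R_\epsilon$ are all $(\delta,N)$-close to $\mathcal K$, and whose graph entropies in (2) are within $\delta$ of $a$ and $b$.

For uniform limits there is one more condition:
$$\forall\delta>0\ \ \exists N<\infty:\quad (N,b+\delta,c+\delta),\ (a+\delta,N,c+\delta)\in\mathcal K.\tag{E}$$

**Theorem 2.** $\mathcal K$ is a uniform limit of vanishing-error regions if and only if it is convex and satisfies (F) and (E). In that case the instances can be chosen so that all three of their regions converge uniformly to $\mathcal K$, with $f$ Boolean if $c=0$.

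Both theorems rest on a quantitative result for polyhedra. For positive integer vectors $p_j=(a_j,b_j,c_j)$, let
$$\mathcal P=\operatorname{conv}\{p_1,\dots,p_m\}+\mathbb R_+^3.\tag{3}$$

**Theorem 3.** Suppose $\mathcal P$ satisfies (F). There is a constant $\gamma$, depending only on the $p_j$, such that for every large integer $k$ some instance with Boolean $f$ has the following properties.

(i) $k\mathcal P+\mathbf 1\subseteq\mathcal R$. The schemes used make $(M_A,M_B)$ independent of $Z^n$.

(ii) Every $R\in\mathcal R_\epsilon$ satisfies $R+\gamma\log(k+R_A+R_B)\,\mathbf 1\in k\mathcal P$.

### B. Computation at the relay

**Theorem 4.** Fix $p_{XY}$ and consider zero-error schemes for unrestricted inputs. The relay can compute $Z^n$ with zero error, for every $f$ and every such scheme, if and only if
$$(x,y),(x',y')\in S_{XY}\ \Longrightarrow\ (x,y')\in S_{XY}\ \text{ or }\ (x',y)\in S_{XY}.\tag{4}$$

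## IV. Proofs of the results

Seven lemmas precede the proofs of the theorems. The first gives the necessary conditions, using the forwarding scheme of [2] and Slepian–Wolf coding.

**Lemma 1.** All three regions of any instance satisfy (F). If $(a,b,c)$ is the corner of $\mathcal R_\epsilon$, then $\mathcal R_\epsilon$ contains $(H(X),b,c)$ and $(a,H(Y),c)$.

*Proof.* A node that receives the other node's uplink message can simulate the relay and decode. Take A's encoder from a scheme with $R_A$ near its minimum, and B's encoder from one with $R_B$ near its minimum. In the zero-error cases, repeat both over a long common block. The relay pads the shorter message with zeros and broadcasts the XOR, preceded by a self-delimiting description of its length. Each node then recovers the other's message. By the law of large numbers the broadcast rate tends to $\max\{R_A,R_B\}$. This gives (F).

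For the second claim, keep B's encoder and let A send $X^n$. The relay can now compute A's estimate of $Z^n$. One Slepian–Wolf bin index serves both nodes at any rate above $\max\{H(Z|X),H(Z|Y)\}$. This maximum is at most $c$ by Fano's inequality. The other point is symmetric. ∎

We will use two standard inequalities. For distributions $\mu,\nu$ and a real function $F$,
$$E_\mu F\le D(\mu\|\nu)+\log E_\nu 2^F.\tag{5}$$
If $F$ is a function of independent variables, and changing the $i$-th changes $F$ by at most $\lambda_i$, then by [12], for all real $s$,
$$E\exp\big(s(F-EF)\big)\le\exp\Big(s^2\sum_i\lambda_i^2/8\Big).\tag{6}$$

In Lemmas 2–6, fix $\mathcal P$ as in (3). Put $a_*=\min_j a_j$, $b_*=\min_j b_j$ and $d=2+\max_j(a_j+b_j)$. Assume that
$$(a_*,b_*,a_*)\in\mathcal P.\tag{7}$$
In particular $d\mathbf 1\in\mathcal P$. All constants, including those in $O(\cdot)$, depend only on the $p_j$, and $k$ is sufficiently large.

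**Lemma 2.** There are maps $g_j:\{0,1\}^{ka_j}\times\{0,1\}^{kb_j}\to\{0,1\}^{kc_j}$ with the following properties.

(i) For any $d$ distinct values of $s$, fewer than $d$ values of $t$ make $g_j(\cdot,t)$ constant on them.

(ii) For all $t,w$, the fraction of $s$ with $g_j(s,t)=w$ is at most $k^22^{-k\min\{a_j,c_j\}}$.

(iii) Both statements also hold with $(s,a_j)$ and $(t,b_j)$ interchanged.

*Proof.* Choose $g_j$ uniformly at random. Then (i) fails with probability at most
$$2^{kd(a_j+b_j)}\,2^{-kc_jd(d-1)}\le2^{-kd}.$$
The count in (ii) is binomial with mean $\mu=2^{k(a_j-c_j)}$. It reaches $r=k^2\max\{1,\mu\}$ with probability at most $(e\mu/r)^r\le2^{-k^2}$. There are only $2^{O(k)}$ pairs $(t,w)$. The same bounds apply to (iii), so the total failure probability is below one. ∎

The next lemma says that $g_j(S,T)$ is hard to guess from $T$ unless one of the inputs was already likely.

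**Lemma 3.** Let $S,T$ be independent inputs to $g_j$ with arbitrary laws $\mu,\nu$, and let $W=g_j(S,T)$. For $\sigma,\rho\in(0,1)$,
$$\Pr\{\mu(S)\le\sigma,\ \nu(T)\le\sigma,\ p(W|T)>\rho\}\le3\sigma^{1/d}/\rho .$$
The same holds with $p(W|S)$ in place of $p(W|T)$.

*Proof.* For each $t$, fewer than $1/\rho$ values $w$ have $p(w|t)>\rho$. So the event is covered by at most $1/\rho$ events of the form
$$\{\mu(S)\le\sigma,\ \nu(T)\le\sigma,\ g_j(S,T)=w(T)\},$$
where $w(\cdot)$ is a fixed map. Let $\pi$ be the probability of one of them.

By Jensen's inequality, $\pi^d$ is at most the probability that this event holds for $d$ independent copies of $S$ with a common $T$. Outcomes in which two copies coincide contribute at most $\binom d2\sigma$. By Lemma 2(i), the others contribute at most $d\sigma$. Hence $\pi\le(d^2\sigma)^{1/d}\le3\sigma^{1/d}$. The last claim follows in the same way from Lemma 2(iii). ∎

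**The basic instance.** Let $X=(S,\xi,\alpha)$ and $Y=(T,\zeta,\beta)$, where each symbol is an $m$-tuple:
$$S_j\in\{0,1\}^{ka_j},\quad T_j\in\{0,1\}^{kb_j},\quad \xi_j,\zeta_j\in\{0,1\},\quad \alpha_j,\beta_j:\{0,1\}^{kc_j}\to\{0,1\}.$$
We call $\alpha_j,\beta_j$ tables and $W_j=g_j(S_j,T_j)$ their address. For $z\in\{0,1\}$, define
$$\mathcal A_z=\{\alpha_j(W_j)\oplus\zeta_j=z\ \text{ for all }j\},\qquad \mathcal B_z=\{\beta_j(W_j)\oplus\xi_j=z\ \text{ for all }j\}.$$
The source law $P$ is uniform on $(\mathcal A_0\cap\mathcal B_0)\cup(\mathcal A_1\cap\mathcal B_1)$. Set $f=1$ on $\mathcal A_1\cap\mathcal B_1$ and $f=0$ elsewhere. A node can thus read off $Z$ from any one address and one bit of the other node.

Let $Q$ be the uniform law on $\mathcal X\times\mathcal Y$. Given any one of the tuples
$$(X,T),\qquad(Y,S),\qquad(S,T,\xi,\zeta),\tag{8}$$
the event $\mathcal A_z\cap\mathcal B_z$ prescribes $2m$ independent fair bits, so it has $Q$-probability $4^{-m}$. Therefore, under $P$, each tuple in (8) is uniform and independent of $Z$. Also $P=2^{2m-1}Q$ on the support, and so $I(X;Y)=2m-1$.

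A *one-shot scheme* consists of channels $p(u|x)$ and $p(v|y)$, used independently, and a function $M$ of their outputs $(U,V)$. We extend both $P$ and $Q$ by these channels. Under $P$, put
$$r_A=I(X;U|Y),\quad r_B=I(Y;V|X),\quad r_C=I(X;V,M|Y),\quad \Lambda=1+r_A+r_B.$$
Let $\varepsilon$ be the sum of the least error probabilities, under $P$, in guessing $Z$ from $(Y,V,M)$ and from $(X,U,V)$. The quantities $I(X;U)$ and $I(Y;V)$ are the same under $P$ and $Q$. By data processing,
$$I(X;U)\le r_A+2m,\qquad I(Y;V)\le r_B+2m.\tag{9}$$

We write $q(\cdot|\cdot)$ for conditional probabilities under $Q$. Under $Q$, the pairs $(X,U)$ and $(Y,V)$ are independent. Once $V$ is fixed, $M$ is a function of $U$. Hence, under $Q$ and given $(V,M)$, the inputs $X$ and $Y$ remain independent, and $Y$ has law $q(\cdot|V)$.

We first show that each node must be able to guess some address.

**Lemma 4.** If $k^22^{-k}\le\tau<1$, then both events
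$$L=\{q(W_j|T,V,M)\le\tau\ \text{ for all }j\},\qquad L'=\{q(W_j|S,U,V)\le\tau\ \text{ for all }j\}$$
have $Q$-probability $O(\varepsilon+\sqrt\tau\Lambda)$.

*Proof.* We work under $Q$. Let $\bar Z$ be the complement of the best guess of $Z$ from $(Y,V,M)$, defined arbitrarily on triples of $P$-probability zero. On $\mathcal A_{\bar Z}\cap\mathcal B_{\bar Z}$ the input is in the support and the guess is wrong. Since $P\ge Q$ on the support,
$$\varepsilon\ge Q(L\cap\mathcal A_{\bar Z}\cap\mathcal B_{\bar Z}).\tag{10}$$

*Step 1: A's tables.* Condition on $(S,\xi)$ and list all table entries of A as $\alpha^{(1)},\alpha^{(2)},\dots$. They are independent fair bits. So $I(\alpha;U)$ is the sum of the nonnegative terms $1-H(\alpha^{(i)}|U,\alpha^{(1)},\dots,\alpha^{(i-1)})$. The information in $U$ about any fixed set of entries is at most the sum of their terms.

The tuple $T$ is independent of $(X,U)$. By Lemma 2(iii), it selects any given entry for $\alpha(W)=(\alpha_j(W_j))_j$ with probability at most $\tau$. Averaging gives
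$$I(\alpha(W);U\,|\,S,\xi,T)\le\tau I(X;U).$$
Given $(S,\xi,T)$, the vector $\alpha(W)$ is uniform. Its law given $(S,\xi,U,Y,V)$ equals its law given $(S,\xi,T,U)$. By Pinsker's inequality and (9), the mean total variation distance of this law from uniform is $O(\sqrt\tau\Lambda)$.

The tuple $(S,\xi,U,Y,V)$ determines $\bar Z$, $\zeta$, and whether $L\cap\mathcal B_{\bar Z}$ occurs. Thus
$$Q(L\cap\mathcal A_{\bar Z}\cap\mathcal B_{\bar Z})\ge2^{-m}Q(L\cap\mathcal B_{\bar Z})-O(\sqrt\tau\Lambda).\tag{11}$$

*Step 2: B's tables.* Fix the value of $\Gamma=(T,V,M)$. For a tuple of tables $\beta'$, let
$$F_z(\beta')=Q\big(L,\ \beta'_j(W_j)\oplus\xi_j=z\text{ for all }j\ \big|\ \Gamma\big).$$
Conditional independence gives $Q(L\cap\mathcal B_z|Y,V,M)=F_z(\beta)$. For uniform $\beta'$, the mean of $F_z$ is $2^{-m}Q(L|\Gamma)$. Let $\Delta_z$ be the absolute deviation of $F_z$ from this mean.

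Changing the entry $\beta_j'(w)$ changes $F_z$ by at most $\lambda_{j,w}=Q(L,W_j=w|\Gamma)$. The definition of $L$ gives $\lambda_{j,w}\le\tau$, and these numbers sum to at most $m$. So $\sum\lambda_{j,w}^2\le m\tau$. By (6) with $s=\pm\tau^{-1/2}$, the mean of $2^{\Delta_z/\sqrt\tau}$ for uniform $\beta'$ is at most $2e^{m/8}$.

Apply (5) to the law of $\beta$ given $\Gamma$, and average over $\Gamma$. Since $I(\beta;\Gamma)=I(\beta;V|T)\le I(Y;V)$,
$$E\Delta_z(\beta)\le\sqrt\tau\,\big(I(\beta;\Gamma)+O(1)\big)=O(\sqrt\tau\Lambda).$$
As $\bar Z$ is a function of $(Y,V,M)$,
$$Q(L\cap\mathcal B_{\bar Z})=EF_{\bar Z}(\beta)\ge2^{-m}Q(L)-E\Delta_0(\beta)-E\Delta_1(\beta).$$
Together with (10) and (11), this bounds $Q(L)$. For $L'$, interchange the two nodes and use the original $V$ as the relay's message. ∎

Next we show that guessing an address costs, on the three links jointly, nearly a point of $k\mathcal P$.

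**Lemma 5.** There is a constant $\gamma_0$ such that, for every one-shot scheme and every $\tau\in[2^{-k/(3d)},1/2]$,
$$(r_A,r_B,r_C)+\gamma_0\big(\log(k/\tau)+k\varepsilon+k\sqrt\tau\Lambda\big)\mathbf 1\in k\mathcal P.$$

*Proof.* Put $\sigma=\tau^{3d}\ge2^{-k}$. We claim that each of the following implications fails with $Q$-probability at most $4\tau$:
$$q(W_j|T,V,M)>\tau\ \Longrightarrow\ q(S_j|V,M)>\sigma\ \text{ or }\ q(T_j|V)>\sigma,\tag{12}$$
$$q(W_j|T,V,M)>\tau\ \Longrightarrow\ q(S_j|U)>\sigma,\tag{13}$$
$$q(W_j|S,U,V)>\tau\ \Longrightarrow\ q(T_j|V)>\sigma.\tag{14}$$

For (12), apply Lemma 3 given $(V,M)$, with $\rho=\tau$.

For (14), apply its second form given $V$. Here $q(W_j|S,U,V)=q(W_j|S_j,V)$, and $S_j$ is uniform with atoms at most $\sigma$.

For (13), the event $q(W_j|T,U,V)\le\tau\,q(W_j|T,V,M)$ has probability at most $\tau$, as one sees by fixing $(T,U,V)$ and summing over addresses. Outside this event, the premise gives $q(W_j|T_j,U)=q(W_j|T,U,V)>\tau^2$. Now apply Lemma 3 given $U$, with $\rho=\tau^2$ and $T_j$ uniform. This proves the claim.

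Let $G$ be the event that neither $L$ nor $L'$ occurs and that (12)–(14) hold for all $j$. Lemma 4 applies because $k$ is large. Since $P\le4^mQ$,
$$P(G^c)=O(\varepsilon+\sqrt\tau\Lambda).\tag{15}$$

Put $c_j'=\min\{a_j,c_j\}$. Then $(a_j,b_j,c_j')\in\mathcal P$, since this point either equals $p_j$ or dominates the point in (7). With $\max\emptyset=0$, define a random vector $\eta$ by
$$\begin{aligned}
\eta_A&=\max\{a_j:\ q(S_j|U)>\sigma\},\\
\eta_B&=\max\{b_j:\ q(T_j|V)>\sigma\},\\
\eta_C&=\max\big(\{a_j:\ q(S_j|V,M)>\sigma\}\cup\{c_j':\ q(W_j|T,V,M)>\tau\}\big).
\end{aligned}$$
Suppose $G$ occurs. Since $L'$ fails, (14) gives $\eta_B\ge b_*$. Since $L$ fails, some $j$ has $q(W_j|T,V,M)>\tau$. Then $\eta_C\ge c_j'$, and (13) gives $\eta_A\ge a_j$. By (12) there are two cases.

*Case 1:* $q(S_j|V,M)>\sigma$. Then $\eta\ge(a_*,b_*,a_*)$.

*Case 2:* $q(T_j|V)>\sigma$. Then $\eta\ge(a_j,b_j,c_j')$.

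In both cases $\eta\in\mathcal P$. Outside $G$ we still have $\eta+d\mathbf 1\in\mathcal P$. By convexity,
$$E_P\eta+dP(G^c)\mathbf 1\in\mathcal P.\tag{16}$$

It remains to compare $kE_P\eta$ with $(r_A,r_B,r_C)$. For fixed $U$, at most $1/\sigma$ values of $S_j$ have $q(S_j|U)>\sigma$. So the mean of $2^{k\eta_A}$ over an independent uniform $S$ is at most $1+m/\sigma$. The same holds for $\eta_B$, with $(T,V)$ in place of $(S,U)$. For fixed $(T,V,M)$, Lemma 2(ii) bounds the mean of $2^{k\eta_C}$ over a uniform $S$ by $1+m/\sigma+mk^2/\tau$. Thus (5) gives, with informations taken under $P$,
$$kE_P\eta\le\big(I(S;U),\ I(T;V),\ I(S;T,V,M)\big)+O(\log(k/\tau))\mathbf 1.$$
By (8), $S$ is independent of $Y$. Hence $I(S;U)\le I(S;U|Y)\le r_A$ and $I(S;T,V,M)\le I(S;V,M|Y)\le r_C$. Likewise $I(T;V)\le r_B$. Combining these with (15) and (16) proves the lemma. ∎

We now pass to block codes, and introduce two parameters that scale and shift the region. Let $0<\theta\le1$ and let $\ell\ge0$ be an integer. With probability $\theta$ a position is *active*. Then A observes $(X,K)$, B observes $Y$, and the required value is $(f(X,Y),K)$. Here $(X,Y)\sim P$, and $K$ consists of $\ell$ independent fair bits. Otherwise both nodes observe a symbol $*$ and the required value is the zero string. For $\ell=0$ this function is Boolean. Put
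$$\mathcal P'=\theta\big(k\mathcal P+(\ell,0,\ell)\big).$$

**Lemma 6.** There is a constant $\gamma$, independent of $k,\theta,\ell$, such that this instance has the following properties.

(i) $\mathcal P'+(\theta+h(\theta))\mathbf 1\subseteq\mathcal R$.

(ii) Every $R\in\mathcal R_\epsilon$ has $R_C\ge\theta\ell$ and $R+\gamma\theta\log\big(k+(R_A+R_B)/\theta\big)\mathbf 1\in\mathcal P'$.

*Proof of Part (i).* Fix $j$. At each position, A sends $(S_j,\xi_j,K)$ or $*$, and B sends $(T_j,\zeta_j)$ or $*$. The relay sends $*$ if either node did. Otherwise it sends $(W_j,\xi_j\oplus\zeta_j,K)$. Then A computes $\alpha_j(W_j)\oplus\zeta_j$ and B computes $\beta_j(W_j)\oplus\xi_j$.

Both are correct at every position in the support, whatever happens elsewhere. Lossless entropy coding of the three sequences achieves $\theta(kp_j+(\ell,0,\ell))+(\theta+h(\theta))\mathbf 1$. Time sharing over $j$ gives the claim.

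*Proof of Part (ii).* Take schemes of rate $R+o(1)$ and error probability $\epsilon_n\to0$. Let $J$ be the set of active positions and let $\Xi=(J,K_J)$. Node B can recover $K_J$ from its observation and either $M_C$ or $M_A$. So by Fano's inequality, for $M\in\{M_A,M_C\}$,
$$H(M)\ge n\theta\ell-o(n)+H(M|\Xi,Y_J).\tag{17}$$
Also $H(M_B)\ge H(M_B|\Xi,X_J)$.

Fix $\Xi$ and number the active positions $1,\dots,n'$. Following Kaspi [11], put $\Omega_i=(X^{i-1},Y_{i+1}^{n'})$. Given $\Omega_i$, the variables $(X_i,Y_i)$, $X_{i+1}^{n'}$ and $Y^{i-1}$ are independent, and the first has law $P$. So for each value of $\Omega_i$, the triple $(U,V,M)=(M_A,M_B,M_C)$ is a one-shot scheme for $(X_i,Y_i)$. The chain rule gives
$$\begin{aligned}
H(M_C|Y^{n'})&=\sum_iI(X_i;M_C|X^{i-1},Y^{n'})\\
&=\sum_iI(X_i;M_C,Y^{i-1}|Y_i,\Omega_i)\ \ge\ \sum_iI(X_i;M_B,M_C|Y_i,\Omega_i).
\end{aligned}$$
In the same way, $H(M_A|Y^{n'})\ge\sum_iI(X_i;M_A|Y_i,\Omega_i)$. Expanding in reverse order gives $H(M_B|X^{n'})\ge\sum_iI(Y_i;M_B|X_i,\Omega_i)$.

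Given $(\Omega_i,Y_i)$, fixing $M_B$ constrains only $Y^{i-1}$, and then fixing $M_C$ constrains only $X_i^{n'}$. So $Y^{i-1}$ remains independent of $X_i$, and does not help B guess $f(X_i,Y_i)$. Similarly, given $(\Omega_i,X_i,M_A,M_B)$, the symbols $X_{i+1}^{n'}$ do not help A. Hence $\varepsilon$ for each one-shot scheme is at most twice the conditional block error probability.

Weight these schemes by the probabilities of $(\Xi,\Omega_i)$, summing over $i$. The total weight is $E|J|=n\theta$. Denoting normalized averages by bars, we obtain
$$R\ge\theta\big((\bar r_A,\bar r_B,\bar r_C)+(\ell,0,\ell)\big)-o(1)\mathbf 1,\qquad\bar\varepsilon\le2\epsilon_n/\theta.\tag{18}$$
In particular $R\ge\theta(\ell,0,\ell)$.

Put $\kappa=k+(R_A+R_B)/\theta$ and $\tau=\kappa^{-4}$. Suppose first that $\tau\ge2^{-k/(3d)}$. The vector in Lemma 5 is affine in $(r_A,r_B,r_C,\varepsilon)$, so that lemma also holds for the averages. We have $\log(k/\tau)\le5\log\kappa$ and $k\sqrt\tau\,\bar\Lambda\le1+o(1)$. Letting $n\to\infty$ in (18) proves the claim for $\gamma\ge6\gamma_0$.

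Otherwise $k<12d\log\kappa$. The claim then follows for $\gamma\ge12d^2$, because $R\ge\theta(\ell,0,\ell)$ and $d\mathbf 1\in\mathcal P$. ∎

**Lemma 7.** Let $\mathcal K$ be a convex up-set that satisfies (F) and has corner $(a,b,c)$. Let $\delta>0$, let $N<\infty$, and let $c_0\in[0,c]$ be rational. There is an instance with $H(Z)\le c_0+\delta$, Boolean if $c_0=0$, such that:

(i) $\mathcal K+\delta\mathbf 1\subseteq\mathcal R$;

(ii) every $R\in\mathcal R_\epsilon$ with $R_A,R_B\le N$ has $R+\delta\mathbf 1\in\mathcal K$;

(iii) every $R\in\mathcal R_\epsilon$ has $R\ge(a-\delta,b-\delta,c_0)$.

*Proof.* By symmetry assume $a\ge b$, and enlarge $N$ so that $N\ge a+\delta$. By (F), $c\le a$. So every point of $\mathcal K$ dominates $v=(c_0,0,c_0)$. Choose an integer $t\ge2/\delta$ such that $tc_0$ is an integer.

By Dickson's lemma, the set of positive integer vectors $p$ with $v+p/t\in\mathcal K$ has finitely many minimal elements. Let these define $\mathcal P$, and put $\mathcal K'=v+\mathcal P/t$. For $R\in\mathcal K$, rounding each coordinate $x$ of $t(R-v)$ to $\max\{1,\lceil x\rceil\}$ gives a point of $\mathcal P$. Together with convexity, this yields
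$$\mathcal K+\tfrac1t\mathbf 1\subseteq\mathcal K'\subseteq\mathcal K.$$
For $R=(a,b,a)$ the rounded point has the form $(a',b',a')$, with $a'\le a_j$ and $b'\le b_j$ for all $j$. So (7) holds.

Apply Lemma 6 with $\theta=1/(tk)$ and $\ell=tkc_0$, so that $\mathcal P'=\mathcal K'$. As $k\to\infty$, both $\theta+h(\theta)$ and $\gamma\theta\log(k+2Ntk)$ tend to zero. For large $k$ this gives (i), (ii), the bound $R_C\ge c_0$, and
$$H(Z)\le h(\theta)+\theta(\ell+1)\le c_0+\delta.$$
Finally, by (i), the least values of $R_A$ and $R_B$ in $\mathcal R_\epsilon$ are at most $N$. By Lemma 1 they are attained at a common point. Applying (ii) to that point completes (iii). ∎

### A. Proof of Theorem 1

Assume (ii) and apply Lemma 7 with $c_0=0$. By (1), all three regions are $(\delta,N)$-close to $\mathcal K$. By Parts (i) and (iii) of that lemma, the minima in (2) are within $\delta$ of $a$ and $b$. This proves (iii), which clearly implies (i).

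Assume (i), and let $R,R'\in\mathcal K$. Let $R''$ be either a convex combination of them or the point $(R_A,R_B',\max\{R_A,R_B'\})$. Take a rate region that is $(\delta,N)$-close to $\mathcal K$, with $N$ large. It contains $R+\delta\mathbf 1$ and $R'+\delta\mathbf 1$. By convexity or Lemma 1, it contains $R''+\delta\mathbf 1$.

Hence $R''+2\delta\mathbf 1\in\mathcal K$ for every $\delta>0$, and so $R''\in\mathcal K$. The first choice of $R''$ gives convexity. The second gives (F) on letting $R_A\to a$ and $R_B'\to b$. ∎

**Example 1.** Take $\mathcal K=\mathbf 1+\mathbb R_+^3$, any $\delta>0$ and any $N\ge1$. The cutset bound of [2, Lemma 1] is the orthant at the corner of $\mathcal R_\epsilon$, and it asks only for $R_C\ge\max\{H(Z|X),H(Z|Y)\}$ on the broadcast link. For the instance in Theorem 1(iii), it therefore contains $(1+\delta,1+\delta,\delta)$. Yet every achievable triple with $R_A,R_B\le N$ has $R_C\ge1-\delta$, even with vanishing error.

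### B. Proof of Theorem 2

A uniform limit is convex and satisfies (F) by Theorem 1. If $\mathcal R_\epsilon$ is $(\delta/2,\infty)$-close to $\mathcal K$, its corner is at most $(a,b,c)+\frac\delta2\mathbf 1$. Adding $\frac\delta2\mathbf 1$ to the two points of Lemma 1 gives (E).

Conversely, fix $\delta>0$ and take $N$ from (E). Apply Lemma 7 with a rational $c_0\in[0,c]$ such that $c_0\ge c-\delta$. Then $\mathcal K+\delta\mathbf 1\subseteq\mathcal R$.

Let $R\in\mathcal R_\epsilon$. If $R_A,R_B\le N$, then $R+\delta\mathbf 1\in\mathcal K$. If $R_A>N$, Lemma 7(iii) gives
$$R+2\delta\mathbf 1\ge(N,b+\delta,c+\delta)\in\mathcal K.$$
The case $R_B>N$ is symmetric. By (1), all three regions are $(2\delta,\infty)$-close to $\mathcal K$. If $c=0$, then $c_0=0$ and $f$ is Boolean. ∎

**Example 2.** Write $x_+=\max\{x,0\}$. The set
$$\{R\ge(1,1,0):\ (2-R_A)_+^2+(2-R_B)_+^2+(1-R_C)_+^2\le2\}$$
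contains $(1,1,1)$, $(2,1,0)$ and $(1,2,0)$. So this spherical trade-off is a uniform limit of regions of Boolean functions. In contrast, $\{R\ge(1,1,0):R_B+R_C\ge2\}$ satisfies (F) but not (E). It is a limit of vanishing-error regions, but not a uniform limit.

### C. Proof of Theorem 3

By symmetry assume $a_*\ge b_*$, so that (F) is (7). Apply Lemma 6 with $\theta=1$ and $\ell=0$. The uplink messages in its schemes depend only on the last tuple in (8) at each position. They are therefore independent of $Z^n$. ∎

The dependence on $R_A+R_B$ in Part (ii) cannot be removed. The triple $(H(X),H(Y),1)$ is achievable, has uplink rates $2^{O(k)}$, and lies at distance at least $k-1$ from $k\mathcal P$.

### D. Proof of Theorem 4

Assume (4). Fix a pair of uplink messages and a position $i$. Let $\mathcal U$ be the set of $i$-th symbols of sequences that produce A's message, and define $\mathcal V$ likewise for B.

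Suppose $(x,y)$ and $(x,y')$ lie in $S_{XY}\cap(\mathcal U\times\mathcal V)$. Extend them to blocks that produce these messages, using the same $x^n$ for both. Node A then has the same view in both cases, so $f(x,y)=f(x,y')$. The same argument at B applies to two points with a common $y$.

By (4), any two points of $S_{XY}\cap(\mathcal U\times\mathcal V)$ are joined by at most two such steps. So $f$ is constant on this set, and the relay knows its value.

Now suppose (4) fails at $(x,y),(x',y')$, and let $f$ be the indicator of $(x,y)$. Node A reports whether $X\in\{x,x'\}$, and B reports whether $Y\in\{y,y'\}$. The relay broadcasts the AND of the two bits. If it is 0, then $f=0$. If it is 1, an input in the support is $(x,y)$ or $(x',y')$. Each node can tell which, and the relay cannot. ∎

**Example 3.** The support $\{(x,y):x\le y\}$ satisfies (4). It forces the relay to learn the function although it is not full.

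## V. Conclusion

The limits of rate regions of the one-round bidirectional relay are exactly the convex up-sets satisfying (F), under each of the three error criteria. For vanishing error, the uniform limits are those that also satisfy (E). We also identified the supports on which an unrestricted zero-error scheme must reveal the function to the relay.

Theorems 1 and 2 concern approximation, and do not decide which sets are exactly rate regions. For uniform limits of zero-error regions we have given a sufficient condition, but no characterization. It also remains open which limits arise from sources with full support.
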